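# On the Optimal Gain of Adaptive Stabilization in Terms of the Gap Margin and the Memory of the Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilization of an unknown discrete-time, strictly causal, linear time-invariant plant from two pieces of prior information. First, its coprime factors have norm at most one and a Bezout solution of norm at most $1/b$. For normalized factors, this says that the optimal gap margin is at least $b$. Second, the factors have memory at most $n$, that is, they lie within $b^2/32$ of polynomials of degree $n$.

For single-input single-output plants, small $b$ and $n\ge 1/b$, we prove that the least $\ell^2$ gain achievable by a deterministic causal controller, linear or not, is $n^{\Theta(\log(1/b))}$. With $m$ inputs and any number of outputs, it is at most $n^{Cm\log(m/b)}$. This bound survives strictly causal time-varying perturbations of the factors of size $b^C/(m\sqrt n)$. The exponent $1/2$ is sharp: for each $\varepsilon\in(0,1/2)$, if $b$ is small enough and $n$ is large enough, perturbations of size $n^{-1/2+\varepsilon}$ force a gain of at least $\exp(n^{\varepsilon/10})$.

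## Definitions and Notation

- A sequence $(x_0,x_1,\dots)$ is identified with the formal series $\sum x_tz^t$, so $z$ is the unit delay. Plants and signals have real coefficients.
- $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $\ell^2$ norm or the induced norm. The standard basis vectors are $\mathbf e_i$.
- $P_t$ keeps the samples $0,\dots,t-1$ and sets the others to zero.
- $\mathbb D$ is the open unit disc, $\mathbb T$ is the unit circle, and $|E|$ is the normalized measure of $E\subset\mathbb T$. The bounded analytic matrix functions on $\mathbb D$ form $H^\infty$, with norm $\|\cdot\|_\infty$. We write $X_\rho(z)=X(\rho z)$.
- For a matrix series $X$, $\|X\|_{[t]}$ is the norm of the lower triangular block Toeplitz matrix built from its first $t$ coefficients.
- $c,C,C_0,C_1,\dots$ are positive absolute constants. The unnumbered ones may change from line to line.

## 1 Introduction

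The optimal gap margin $r_o$ measures how hard a known plant is to control. Glover and McFarlane [1] showed that $r_o=(1-\|H\|^2)^{1/2}$, where $H$ is the Hankel operator of the normalized coprime factors. Georgiou and Smith [2] identified this number with the optimal robustness radius in the gap metric. Building on Feintuch [3], Djouadi [4] extended the formula to linear time-varying (LTV) systems by commutant lifting, and related it to an operator corona theorem. In all of this work the nominal model is given. We ask what can be achieved when the margin is given and the model is not.

Switching controllers stabilize large families of unknown linear time-invariant (LTI) plants [5,6]. The worst-case theory has been developed in [7–10], and it yields finite $\ell^2$ gain for finite or compact families. An exact minimax value for a scalar problem was recently given by Ho [11].

The dependence on the size of the plant is less well understood. Chen and Hazan [12] proved that learning to control an unknown system can cost an amount exponential in its dimension. Ghai, Chen, Hazan and Megretski [13] obtained gains exponential in the dimension in the presence of model error. Nearly dimension-free guarantees are available under structural assumptions such as sparsity [14]. However, the hard systems of [12] have as many inputs as states. For plants with few inputs and long memory, we know of no subexponential gain bound that assumes only a margin.

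In this paper we determine the optimal gain for single-input single-output (SISO) plants, up to an absolute constant in the exponent. For small margin $b$ and memory $n\ge1/b$, its logarithm is of order $\log n\cdot\log(1/b)$. Thus, at a fixed margin, the cost of adaptation is polynomial in the memory. The polynomial upper bound holds for any fixed number of inputs.

We then add the time-varying coprime factor uncertainty considered in [3,4]. Up to a power of $b$, a radius $n^{-1/2}$ does not change the SISO law. If $b$ is small in terms of $\varepsilon$, a radius $n^{-1/2+\varepsilon}$ rules out every polynomial bound.

Several ingredients have precedents. Probing with signals that dominate the past is used in [12,13], and alternating closed-loop identification with redesign is the theme of [15]. Our hard plants are products of paraunitary matrices, as in the Rudin–Shapiro recursion and $SU(2)$ nonlinear Fourier analysis [16].

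Two further steps give the sharp law. For the upper bound, each change of controller continues the past signal by a minimal Carathéodory–Fejér extension. The identified length of the plant can then be doubled at a cost that does not depend on that length. For the lower bound, we alter the plant only at lags not yet observed, in a way that changes the normalization of the part already observed.

Section 2 formulates the problem and states the main theorem. Section 3 constructs the controller, and Section 4 proves the matching lower bound. Section 5 treats larger time-varying uncertainty, and Section 6 concludes.

## 2 The Gap Margin and the Optimal Adaptive Gain

A plant $M^{-1}N$ with $m$ inputs and $p$ outputs is described by $F=[-N\ \ M]\in H^\infty$. For $0<b\le1/2$, let $\mathcal F(b)$ be the set of such $F$ with

$$\|F\|_\infty\le1,\qquad N(0)=0,\qquad FK=I\ \text{ for some }K\in H^\infty,\ \|K\|_\infty\le1/b. \tag{1}$$

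Evaluating $FK=I$ at $0$ shows that $M(0)$ and the lower $p\times p$ block of $K(0)$ are inverse to each other. In particular, $\|M(0)^{-1}\|\le1/b$.

If $F$ is normalized, that is, $FF^*=I$ on $\mathbb T$, then the least norm of a right inverse is $1/r_o$ [1,2,4]. Conversely, (1) gives a closed-loop map $KF$ of norm at most $1/b$. So $\mathcal F(b)$ represents exactly the strictly causal plants with $r_o\ge b$.

We say that $F\in\mathcal F(b)$ has *memory at most $n$* if it is within $b^2/32$, in $H^\infty$, of a polynomial of degree at most $n$. These $F$ form the class $\mathcal F(n,b)$, and we put $\mathcal F(\infty,b)=\mathcal F(b)$. The class $\mathcal F(n,b)$ contains all ARX models of order $n$ that satisfy (1). Every $F\in\mathcal F(b)$ that is continuous on $\mathbb T$ has finite memory.

A *controller* is any sequence of maps giving $u_t$ as a function of $y_0,\dots,y_t$. Let $w=(u,y)$ be its signals, and let $d$ collect the input and output disturbances. The plant equation is

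$$(F+\Delta)(w+d)=0, \tag{2}$$

where $\Delta$ is a strictly causal LTV operator. Strict causality gives a unique solution for every $d$.

The *optimal adaptive gain* $\Gamma(n,b,r)$ is the infimum of the numbers $\Gamma$ for which one controller guarantees

$$\|P_tw\|\le\Gamma\|P_td\|$$

for all $t$ and $d$, all $F\in\mathcal F(n,b)$, and all $\|\Delta\|\le r$. If $F$ were known and $r\le b/2$, the linear controller with graph $K$ would give gain at most $4/b$.

**Theorem 1.** *There are absolute constants $b_0,c,C>0$ with the following property. If $m=p=1$, $b\le b_0$, $n\ge1/b$ is an integer, and $0\le r\le b^Cn^{-1/2}$, then*

$$n^{c\log(1/b)}\le\Gamma(n,b,r)\le n^{C\log(1/b)}.$$

This follows from Theorems 2 and 3 below. The proofs in this paper use three classical results.

*Commutant lifting* in its Carathéodory–Fejér form [17] states that

$$\|X\|_{[t]}=\min\{\|Y\|_\infty:\ Y\in H^\infty,\ Y\equiv X \bmod z^t\}. \tag{3}$$

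We call a minimizer a *minimal extension* of $X$ modulo $z^t$.

*Carleson's corona theorem* [18,19] gives a constant $C_0$ with the following property. Suppose that $f_1,f_2\in H^\infty$ are scalar, $\|f_i\|_\infty\le1$, and $|(f_1,f_2)|\ge\delta$ on $\mathbb D$, where $0<\delta\le1$. Then $f_1k_1+f_2k_2=1$ for some $k_i\in H^\infty$ with $\|(k_1,k_2)\|_\infty\le(2/\delta)^{C_0}$.

*Lance's interpolation theorem* [20,21] states that if $\|P_te\|\le r\|P_tx\|$ for all $t\le\bar t$, then some causal linear operator of norm at most $r$ maps $x$ to $e$ on the interval $[0,\bar t)$.

In each case, real data have real solutions, obtained by taking real parts of coefficients.

The seminorm $\|\cdot\|_{[t]}$ is submultiplicative and nondecreasing in $t$. For a matrix series $X$ and a column $x$,

$$\|z^sX\|_{[s+t]}=\|X\|_{[t]},\qquad \|P_tx\|\le\|x\|_{[t]}\le\sqrt t\,\|P_tx\|. \tag{4}$$

Conjugating the Toeplitz matrix by $\operatorname{diag}(\rho^i)$ gives

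$$\|X\|_{[t]}\le\rho^{-t}\|X_\rho\|_\infty,\qquad 0<\rho<1. \tag{5}$$

## 3 Adaptive Stabilization with Polynomial Gain

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<b\le1/2$ and $1/b\le n\le\infty$. Then one controller guarantees*

$$\|P_tw\|\le\min(2t,n)^{Cm\log(m/b)}\,\|P_td\|$$

*for all $t\ge1$ and $d$, all $F\in\mathcal F(n,b)$, and all $\|\Delta\|\le b^C/(m\sqrt n)$.*

For $n=\infty$ the condition on $\Delta$ means $\Delta=0$. In that case the controller knows only the margin, and the gain grows polynomially with the horizon.

Throughout this section, put

$$\kappa=\frac1b,\qquad \eta=\frac1{48\kappa^6},\qquad R=\frac{2\sqrt m}{\eta},\qquad \Lambda=12\kappa^4R,$$

$$T_*=64\kappa^3n,\qquad r=\frac1{4\Lambda\sqrt{mT_*}}.$$

Since $r\ge b^C/(m\sqrt n)$, it suffices to treat $\|\Delta\|\le r$.

A *model* is an element $\hat F\in\mathcal F(b)$ together with a right inverse $\hat K$ as in (1). The idempotent $I-\hat K\hat F$ has pointwise rank $m$ and maps $\ell^2$ onto $\ker\hat F$. By the Beurling–Lax theorem, this kernel is the range of an inner function $\hat G$ with $m$ columns. Hence $\hat L=\hat G^*(I-\hat K\hat F)$ belongs to $H^\infty$, and

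$$\hat G\hat L+\hat K\hat F=I,\qquad \|\hat G\|_\infty=1,\qquad \|\hat L\|_\infty\le2\kappa. \tag{6}$$

For $F\in\mathcal F(b)$, the series $F\hat K$ has an invertible constant term. We call the model *$T$-good* for $F$ if

$$\|(F\hat K)^{-1}\|_{[T]}\le2\kappa.$$

The zero plant, $\hat F=[0\ \ I]$ with $\hat K=\hat F^{\mathsf T}$, is $1$-good for every $F$.

**Lemma 1.** *Let the model be $T$-good for $F\in\mathcal F(b)$, and put $X=F\hat K$.*

*(i) We have $\|X^{-1}\|_{[2T]}\le5\kappa^3$.*

*(ii) Let $V=\hat G+\hat KZ$ for some series $Z$. Let $(F',K')$ be a model, and suppose that $\|FV\|_{[2T]}\le\eta$ and $\|F'V\|_{[2T]}\le\eta$. Then $(F',K')$ is $2T$-good for $F$.*

**Proof.** (i) Let $Y$ be a minimal extension of $X^{-1}$ modulo $z^T$. Then

$$X^{-1}-(2Y-YXY)=(X^{-1}-Y)X(X^{-1}-Y)\equiv0\bmod z^{2T}.$$

Hence $\|X^{-1}\|_{[2T]}\le4\kappa+4\kappa^3\le5\kappa^3$.

(ii) Put $A=F'\hat KX^{-1}$ and $\Theta=F'-AF$. Then $\Theta\hat K=0$, so (6) gives $\Theta=\Theta\hat G\hat L=\Theta V\hat L$. By (i),

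$$\|\Theta\|_{[2T]}\le(1+5\kappa^4)\,\eta\cdot2\kappa\le\frac1{4\kappa}.$$

Let $K$ be a right inverse of $F$ as in (1). Then $A=(F'-\Theta)K$, so $\|A\|_{[2T]}\le\kappa+\frac14$. Finally, $AFK'=I-\Theta K'$ gives

$$\|(FK')^{-1}\|_{[2T]}\le\tfrac43\bigl(\kappa+\tfrac14\bigr)\le2\kappa. \qquad\blacksquare$$

We next describe a controller that is given a bound $\sigma>0$ on the disturbance. We call it a *run*.

Suppose that a known signal $\pi$ agrees with $w$ before time $s$. The controller can then enforce a relation $w=\pi+z^s\hat K\nu$. At each step, the output rows determine the next sample of $\nu$, because the lower block of $\hat K(0)$ is invertible. The input rows then prescribe $u$.

The run starts with $T=1$ and the zero plant as its model. While $T<T_*$, it performs a *round* of $m$ consecutive experiments, each of length $2T$. Number all the experiments of the run by $j=0,1,\dots$. Let $t_j$ be their starting times, and put $\mu_j=4\Lambda^j\sigma$.

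*Experiment.* Let experiment $j$ be the $i$-th of its round. Choose a minimal extension $\tilde w$ of $w$ modulo $z^{t_j}$, with $\tilde w=0$ if $j=0$. Enforce

$$w=\tilde w+z^{t_j}v,\qquad v=R\mu_j\hat G\mathbf e_i+\hat K\nu. \tag{7}$$

Record $v/(R\mu_j)$, modulo $z^{2T}$, as the $i$-th column of a matrix $V$.

*Update.* After the round, replace the model by any model with $\|F'V\|_{[2T]}\le\eta$. Keep the old model if there is none. Then double $T$.

*Final phase.* Once $T\ge T_*$, at time $t_*$ say, put $\rho=\exp(-b^2/(32n))$. From then on enforce

$$w=P_{t_*}w+z^{t_*}\hat K_\rho\nu. \tag{8}$$

**Lemma 2.** *Let $F\in\mathcal F(n,b)$. Suppose that the signal $w$ of a run satisfies*

$$\|P_tFw\|\le\sigma+r\|P_{t-1}w\|,\qquad 1\le t\le\bar t.$$

*Then $\|P_tw\|\le g(t)\sigma$ for $1\le t\le\bar t$, where*

$$g(t)=4\Lambda^{\,1+m(1+\log_2\min(t,T_*))}.$$

**Proof.** Put $e=Fw$. We show by induction, up to time $\bar t$, that each model used is $T$-good and that

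$$\|w\|_{[t]}\le\mu_{j+1}\qquad\text{for }t_j<t\le t_{j+1}. \tag{9}$$

Let $t=t_j+s$ with $1\le s\le2T$. The lengths of the experiments give $t\le2^{j+2}$ and $t\le4mT_*$. By (4) and the induction hypothesis,

$$\|e\|_{[t]}\le\sqrt t\,\sigma+\sqrt t\,r\mu_{j+1}\le\frac{\mu_j}2+\frac{\mu_j}2.$$

By (3), $\|\tilde w\|_\infty\le\mu_j$. Since $z^{t_j}Fv=e-F\tilde w$, it follows that

$$\|Fv\|_{[s]}\le2\mu_j. \tag{10}$$

From (7), $F\hat K\nu=Fv-R\mu_jF\hat G\mathbf e_i$. Lemma 1(i) gives $\|\nu\|_{[s]}\le10\kappa^3R\mu_j$. Therefore

$$\|w\|_{[t]}\le(1+R+10\kappa^4R)\mu_j\le\mu_{j+1},$$

which is (9).

At the end of a round, $V$ has the form $\hat G+\hat KZ$ modulo $z^{2T}$. By (10), $\|FV\|_{[2T]}\le2\sqrt m/R=\eta$. So $F$ itself is a candidate in the update. By Lemma 1(ii), whichever candidate is chosen is $2T$-good. This completes the induction.

Now consider the final phase. Put $X=F\hat K$, and let $Y$ be a minimal extension of $X^{-1}$ modulo $z^T$. Then $YX=I+z^TW$ with $\|W\|_\infty\le1+2\kappa^2$. Since

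$$\rho^T(1+2\kappa^2)\le e^{-2\kappa}(1+2\kappa^2)\le\tfrac12,$$

the function $X_\rho$ is invertible in $H^\infty$, with inverse of norm at most $4\kappa$.

The polynomial that approximates $F$ has norm at most $2$. Bernstein's inequality therefore gives

$$\|F-F_\rho\|_\infty\le\frac{b^2}{16}+2n(1-\rho)\le\frac{b^2}8.$$

Thus $F\hat K_\rho=X_\rho+(F-F_\rho)\hat K_\rho$ has an inverse in $H^\infty$ of norm at most $8\kappa$.

Let $\mu\ge\sigma$ be the last bound obtained in (9). Then (8) yields

$$\|P_tw\|\le\mu+8\kappa^2\bigl(\sigma+r\|P_tw\|+\mu\bigr).$$

As $8\kappa^2r\le1/2$, we obtain $\|P_tw\|\le34\kappa^2\mu\le\Lambda\mu$.

Every round begun before time $t$ has $T\le\min(t,T_*)$. Counting the experiments gives the stated $g$. ∎

**Proof of Theorem 2.** It remains to remove the need to know $\sigma$. The controller uses $u=0$ up to and including the first time at which $y$ is nonzero. At the next step it starts a run.

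A run started at time $s$ has *level* $a=\|P_sw\|>0$. It uses $\sigma=4a$ and acts on the shifted signal $w'$ defined by $w=P_sw+z^sw'$. Suppose that the latest output and the prescribed input would together violate the bound $\|P_tw'\|\le g(t)\sigma$. Then the controller applies zero input instead, abandons the run, and starts a new one at the next step.

Fix $\bar t$, and put $\delta=\|P_{\bar t}d\|$ and $\bar g=g(\bar t)$. By (2),

$$\|P_tFw\|\le2\delta+r\|P_{t-1}w\|,\qquad t\le\bar t.$$

If a run has level $a\ge\delta$, then up to time $\bar t$,

$$\|P_tFw'\|\le2\delta+r\bigl(a+\|P_{t-1}w'\|\bigr)+a\le\sigma+r\|P_{t-1}w'\|.$$

Neither side depends on the latest input. By Lemma 2, such a run is not abandoned before $\bar t$.

Next, $M(0)y_t=(Fw)_t-(FP_tw)_t$. Hence, whenever $u_t=0$ and $t<\bar t$,

$$\|P_{t+1}w\|\le3\kappa\bigl(\delta+\|P_tw\|\bigr).$$

So the first run has level at most $3\kappa\delta$.

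During a run of level $a$, the norm of the whole past is at most $5\bar ga$. Every abandoned run has $a<\delta$, so its successor has level at most $18\kappa\bar g\delta$. Consequently

$$\|P_{\bar t}w\|\le90\kappa\bar g^2\delta.$$

Finally, $\log\Lambda\le C\log(m/b)$, and $n\ge\kappa\ge2$ gives $T_*\le n^{10}$. ∎

## 4 A Matching Lower Bound

In this section and the next, $m=p=1$.

**Theorem 3.** *There are absolute constants $b_0,c>0$ with the following property. Let $b\le b_0$, and let $n\ge1/b$ be an integer. For every controller there are a normalized polynomial $F\in\mathcal F(b)$ of degree at most $n$ and a unit impulse $d$ such that, with $\Delta=0$,*

$$\|P_nw\|\ge n^{c\log(1/b)}.$$

We first construct a family of plants. For an integer $\tau\ge2$, let $D_\tau(z)=\tau^{-1}\sum_{i<\tau}z^i$. By the Fejér–Riesz theorem, there is a real outer polynomial $\varphi_\tau$ of degree less than $\tau$ with

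$$|\varphi_\tau|^2=1-|D_\tau|^2\quad\text{on }\mathbb T.$$

In particular, $\varphi_\tau(1)=0$. On $\mathbb T$ we have the elementary bounds

$$|D_\tau(z)|\le\frac2{\tau|z-1|},\qquad 1-|D_\tau(z)|^2\ge c\min\bigl(1,\tau^2|z-1|^2\bigr).$$

They show that the mean of $\log(1/|\varphi_\tau|)$ over $\mathbb T$ is at most $C/\tau$. The Poisson formula then gives

$$\log\frac1{|\varphi_\tau(z)|}\le\frac C{\tau(1-|z|)},\qquad z\in\mathbb D, \tag{11}$$

$$\log\frac1{|\varphi_\tau(z)|}\le\frac C{\tau|z-1|},\qquad z\in\overline{\mathbb D},\quad |z-1|\ge8/\tau. \tag{12}$$

To obtain (12), split the integral over $\xi\in\mathbb T$ at $|\xi-1|=|z-1|/2$. On the part near $1$, the Poisson kernel is at most $4/|z-1|$. On the other part, $\log(1/|\varphi_\tau|)\le4/(\tau|z-1|)$.

Fix positive integers $\ell$ and $\tau_0$. Put $\tau_i=4^i\tau_0$, and from now on let $t_i=\ell\tau_i$. For $i\ge1$ and $\zeta\in\mathbb T$, define

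$$\alpha_{i,\zeta}(z)=\bigl(\varphi_{\tau_i}(\bar\zeta z)\,\varphi_{\tau_i}(\zeta z)\bigr)^\ell.$$

This is a real polynomial of degree less than $2t_i$, bounded by one and without zeros in $\mathbb D$.

Given points $\zeta_1,\dots,\zeta_k\in\mathbb T$, write $\alpha_i=\alpha_{i,\zeta_i}$. Let $\beta_i$ be a real polynomial of degree less than $2t_i$ with $|\alpha_i|^2+|\beta_i|^2=1$ on $\mathbb T$. Put $\gamma_i=z^{3t_i}\beta_i$ and

$$U_i(z)=\begin{pmatrix}\alpha_i(z)&-\gamma_i(1/z)\\ \gamma_i(z)&\alpha_i(1/z)\end{pmatrix},\qquad G_k=\begin{pmatrix}M_k\\N_k\end{pmatrix}=U_1\cdots U_k\,\mathbf e_1.$$

We call $G_k$ a *cascade*, and allow $G_0=\mathbf e_1$. The next lemma bounds its margin independently of its length and its points.

**Lemma 3.** *(i) The cascade $G_k$ is a real polynomial of degree at most $7t_k$, with $|G_k|=1$ on $\mathbb T$ and $N_k(0)=0$. For $k\ge1$,*

$$G_k\equiv\alpha_kG_{k-1}\bmod z^{t_k}. \tag{13}$$

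*(ii) On $\overline{\mathbb D}$,*

$$|G_k-\alpha_1\cdots\alpha_k\mathbf e_1|\le\sum_{i\le k}(1-|\alpha_i|^2)^{1/2}.$$

*(iii) We have $|G_k|\ge e^{-C_2\ell}$ on $\mathbb D$, and $G_k$ has a left inverse in $H^\infty$ of norm at most $e^{C_3\ell}$.*

**Proof.** Each $U_i$ is unitary on $\mathbb T$ and contains only powers of $z$ between $-5t_i$ and $5t_i$. Put $G_{j,i}=U_{j+1}\cdots U_i\mathbf e_1$. For $i>j$,

$$G_{j,i}=\alpha_iG_{j,i-1}+z^{t_i}R_{j,i},\qquad R_{j,i}=z^{2t_i}\beta_iU_{j+1}\cdots U_{i-1}\mathbf e_2. \tag{14}$$

Since $5\sum_{l<i}t_l<2t_i$, the vector $R_{j,i}$ is a polynomial. On $\mathbb T$ we have $|\alpha_i|^2+|R_{j,i}|^2=1$, so this sum is at most one on $\mathbb D$. Iterating (14) with $j=0$ proves (i) and (ii).

For (iii), fix $z\in\mathbb D\setminus\{0\}$ and put $h=\log(1/|z|)$. Let $Q\ge1$ be an absolute constant to be chosen. Let $j$ be the number of indices $i\in\{1,\dots,k\}$ with $\tau_ih<Q$. By (11) and the inequality $1/(1-|z|)\le1+1/h$,

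$$\sum_{i>j}\log\frac1{|\alpha_i(z)|}\le C\ell\sum_{i>j}\frac{1+1/h}{\tau_i}\le C_1\ell,$$

where $C_1$ does not depend on $Q$. Take $Q=C_1+2$. Then

$$\sum_{i>j}|z|^{t_i}\le\sum_{l\ge0}e^{-4^lQ\ell}\le\tfrac12e^{-C_1\ell}.$$

Iterating (14) now gives $|G_{j,k}(z)|\ge\frac12e^{-C_1\ell}$.

If $j\ge1$, the inverse of $U_1\cdots U_j$ is a Laurent polynomial that is unitary on $\mathbb T$ and has no powers below $-7t_j$. Its norm at $z$ is therefore at most $|z|^{-7t_j}\le e^{7Q\ell}$. This proves the lower bound on $|G_k|$, which extends to $z=0$ by continuity. The corona theorem supplies the left inverse. ∎

The next lemma shows that, for a suitable $\zeta$, division by $\alpha_{i,\zeta}$ amplifies any given signal. Put $\rho_i=e^{-1/(2\tau_i)}$.

**Lemma 4.** *Let $\ell\ge16$, let $\mathcal Z\subset\mathbb T$ be closed and nonempty, and let $x$ be a scalar series. Put*

$$S=\max_{\zeta\in\mathcal Z}\|x/\alpha_{i,\zeta}\|_{[t_i]},$$

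*and let $\tilde x$ be a minimal extension of $x$ modulo $z^{t_i}$. Then $\|\tilde x\|_\infty\le S$, and for $\zeta\in\mathcal Z$,*

$$|\tilde x(\rho_i\zeta)|\le7e^{-\ell/2}S. \tag{15}$$

*If (15) holds for all $\zeta\in\mathbb T$, in particular if $\mathcal Z=\mathbb T$, then $S\ge e^{\ell/4}\|x\|_{[t_{i-1}]}$.*

**Proof.** For $\zeta\in\mathcal Z$, let $x_\zeta$ be a minimal extension of $x/\alpha_{i,\zeta}$ modulo $z^{t_i}$. Then $\alpha_{i,\zeta}x_\zeta\equiv x$, so $\|\tilde x\|_\infty\le S$.

The difference $\tilde x-\alpha_{i,\zeta}x_\zeta$ is divisible by $z^{t_i}$ and has norm at most $2S$. Bernstein's inequality gives $|\varphi_{\tau_i}(\rho_i)|\le\tau_i(1-\rho_i)\le1/2$. Hence

$$|\tilde x(\rho_i\zeta)|\le\bigl(2^{-\ell}+2\rho_i^{t_i}\bigr)S\le3e^{-\ell/2}S.$$

If (15) holds on all of $\mathbb T$, then (5) yields

$$\|x\|_{[t_{i-1}]}\le7e^{\ell/8}e^{-\ell/2}S\le e^{-\ell/4}S. \qquad\blacksquare$$

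**Proof of Theorem 3.** Let $d$ be an impulse $\pm1$ in the input channel at time $0$. The first output is zero for either sign. So we can choose the sign to make the first plant input at least one in modulus.

From now on, $v=(u,y)$ denotes the signal $w+d$ at the plant. The controller together with $d$ is then an *excited feedback*, by which we mean a causal map $y\mapsto u$ with $|u_0|\ge1$ when $y_0=0$.

The response of a cascade $G_i$ to such a feedback can be written as $v=G_if_i$, where $f_i=u/M_i$. Note that $|f_0(0)|\ge1$. By (13), the plants $N_i/M_i$ and $N_{i-1}/M_{i-1}$ agree modulo $z^{t_i}$. By causality their responses also agree modulo $z^{t_i}$, whatever the feedback. Therefore

$$f_i\equiv f_{i-1}/\alpha_{i,\zeta_i}\bmod z^{t_i}. \tag{16}$$

The series $f_{i-1}$ does not depend on $\zeta_i$. If $\ell\ge16$, Lemma 4 with $\mathcal Z=\mathbb T$ lets us choose the points one after another so that

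$$\|f_k\|_{[t_k]}\ge e^{k\ell/4}.$$

Take $\tau_0=1$ and $\ell=\lfloor C_3^{-1}\log(1/b)\rfloor$. Let $k$ be the largest integer with $7t_k\le n$. If $b_0$ is small enough, then $\ell\ge16$ and, because $n\ge1/b$, also $k\ge\frac12\log n$.

By Lemma 3, $F=[-N_k\ \ M_k]$ is a normalized polynomial in $\mathcal F(b)$ of degree at most $n$. The left inverse of $G_k$ and (4) give

$$\|P_nv\|\ge b\,\|P_nf_k\|\ge b\,n^{-1/2}e^{k\ell/4}\ge n^{\ell/8-3/2}.$$

Since $\|P_nw\|\ge\|P_nv\|-1$, the theorem follows. ∎

The same plants show that, for small $b$ and horizons $t\ge1/b$, the growth exponent in the case $n=\infty$ of Theorem 2 has the optimal order for SISO plants.

## 5 The Threshold for Time-Varying Coprime Factor Uncertainty

Theorem 2 tolerates an LTI tail of size $b^2/32$ for every $n$. Its tolerance to LTV perturbations, in contrast, decays like $n^{-1/2}$. We now show that this exponent cannot be improved for small margins by any controller with polynomial gain.

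**Theorem 4.** *Let $m=p=1$ and $0<\varepsilon<1/2$. There are $b(\varepsilon)>0$ and $n(\varepsilon)$ such that, for $b\le b(\varepsilon)$ and integers $n\ge n(\varepsilon)$,*

$$\Gamma\bigl(n,b,n^{-1/2+\varepsilon}\bigr)\ge\exp\bigl(n^{\varepsilon/10}\bigr).$$

The proof connects many narrowband cascades in parallel. The perturbation hides each one until the previous one has amplified the signal. Put

$$r=n^{-1/2+\varepsilon},\qquad \ell=\lceil48/\varepsilon\rceil,\qquad k=\lceil8\ell^{-1}\log n\rceil,$$

$$J=\lceil2n^{\varepsilon/10}\rceil,\qquad \tau_0=\lceil n^{1-\varepsilon/2}\rceil,\qquad \omega=J^3/\tau_0,\qquad \lambda=r^2/J^3.$$

Throughout this section $n$ is large, and the constants in $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$. Since $4^k\le4n^{\varepsilon/4}$, we have $7Jt_k\le n$.

We first show that the points of a cascade can be kept away from a small set.

**Lemma 5.** *Let $E\subset\mathbb T$ be open. Let $E^*\subset\mathbb T$ contain every point of $\mathbb T$ within distance $\omega$ of $E$, and suppose that $|E^*|\le1/(4\log n)$. For every excited feedback, there is a cascade $G_i$ with $i\le k$ and all points outside $E$ whose response $G_if_i$ satisfies $\|f_i\|_{[n]}\ge n$.*

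**Proof.** Suppose that there is no such cascade. Let $\psi$ be an outer function of modulus $n^{-2}$ on $E^*$ and $1$ elsewhere on $\mathbb T$. Then $|\psi(0)|\ge1/2$. We choose points outside $E$ inductively so that

$$\|\psi f_i\|_{[t_i]}\ge\tfrac12e^{i\ell/4}. \tag{17}$$

This holds for $i=0$.

For the induction step, apply Lemma 4 to $x=\psi f_{i-1}$ and $\mathcal Z=\mathbb T\setminus E$. Note that $S\ge1/2$. In view of (16), it suffices to verify (15) for $\zeta\in E$.

Let $\tilde f$ be a minimal extension of $f_{i-1}$ modulo $z^{t_i}$. By our supposition, $\|\tilde f\|_\infty\le n$. Write

$$\tilde x=\psi\tilde f+z^{t_i}\chi,\qquad \chi\in H^\infty.$$

On $\mathbb T$ we have $|\chi|\le S+n|\psi|\le3Sn^2|\psi|$. Since $\psi$ is outer, $|\chi|\le3Sn^2|\psi|$ holds in $\mathbb D$ as well.

For $\zeta\in E$, the harmonic measure of $\mathbb T\setminus E^*$ at $\rho_i\zeta$ is at most $C(1-\rho_i)/\omega\le CJ^{-3}$. Hence $|\psi(\rho_i\zeta)|\le2n^{-2}$, and

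$$|\tilde x(\rho_i\zeta)|\le\frac2n+6e^{-\ell/2}S\le7e^{-\ell/2}S.$$

This proves (17). For $i=k$ it gives $\|f_k\|_{[n]}\ge n^2/2$, a contradiction. ∎

**Proof of Theorem 4.** Fix a controller, and choose the unit impulse $d$ as in Section 4. We first construct a response $v=(u,y)$, and then find $F$ and $\Delta$ that produce it.

*Step 1: the response.* Put $s_j=1+(j-1)n$ and $a_j=\|P_{s_j}v\|$, so that $a_1\ge1$. Stage $j$ is performed as long as $j\le J$ and $a_j<2^J$. It switches on a cascade $G^{(j)}=(M^{(j)},N^{(j)})^{\mathsf T}$ at time $s_j$:

$$y=\sum_jy^{(j)},\qquad M^{(j)}y^{(j)}=N^{(j)}u^{(j)},\qquad u^{(j)}=(I-P_{s_j})u\pm a_jz^{s_j}. \tag{18}$$

Choose the sign so that $|u^{(j)}_{s_j}|\ge a_j$. After a shift by $s_j$ and a scaling by $1/a_j$, the controller and the earlier cascades form an excited feedback for the new cascade.

To specify the set that this cascade must avoid, group the times $1\le t\le s_j$ by the value of $\lfloor\log_2\|P_tv\|\rfloor$. There are at most $J$ groups. Let $\mathcal X_j$ consist of the constant polynomial $1$ and the polynomials $P_{t'}u$, where $t'$ is the last time in a group.

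Let $\mathfrak m_j$ be the measure on $\mathbb T$ obtained by adding

- the probability measures with densities $|x|^2/\|x\|^2$, for $x\in\mathcal X_j$;
- unit masses at the points of the earlier cascades and at their conjugates.

It is symmetric under conjugation and has mass $O(J\log n)$. Define

$$q(\zeta)=\int\min\Bigl(1,\frac{\omega^2}{|\xi-\zeta|^2}\Bigr)\,d\mathfrak m_j(\xi),\qquad E=\{q>\lambda\},\qquad E^*=\{q>\lambda/4\}.$$

Moving $\zeta$ by at most $\omega$ changes $q$ by a factor of at most $4$. By Markov's inequality,

$$|E^*|=O\bigl(\omega\lambda^{-1}J\log n\bigr)=O\bigl(n^{-4\varepsilon/5}\log n\bigr).$$

So Lemma 5 applies, and we take $G^{(j)}$ to be the cascade that it provides.

This choice has two consequences. First, on $\mathbb T$,

$$1-|\alpha_i(z)|^2\le\ell\bigl(|D_{\tau_i}(\bar\zeta_iz)|^2+|D_{\tau_i}(\zeta_iz)|^2\bigr).$$

Since $q(\zeta_i)=q(\bar\zeta_i)\le\lambda$ and $\omega\ge2/\tau_i$, Lemma 3(ii) gives

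$$\|N^{(j)}x\|\le\theta\|x\|\quad(x\in\mathcal X_j),\qquad \theta:=k\sqrt{2\ell\lambda}=o(r/J). \tag{19}$$

Second, as $\lambda<1/4$, points from different stages are more than $2\omega$ apart, conjugates included. Call $z\in\overline{\mathbb D}$ *far from stage $j$* if its distance from the points of that stage and their conjugates is at least $\omega$. Each $z$ is far from all stages but at most one. By (12) and Lemma 3(ii),

$$1-|M^{(j)}(z)|+|N^{(j)}(z)|=O(J^{-3/2})\quad\text{if $z$ is far from stage }j. \tag{20}$$

*Step 2: growth.* In this step, all signal norms are taken over $[0,s_{j+1})$. Lemma 5, Lemma 3(iii) and (4) give

$$\|(u^{(j)},y^{(j)})\|\ge e^{-C_3\ell}\sqrt n\,a_j. \tag{21}$$

On the other hand, $\|u^{(l)}\|\le2a_{j+1}$ for $l\le j$. Put $M^-=\prod_{l<j}M^{(l)}$. Then (18) implies

$$\|M^{(j)}y^{(j)}\|\le2a_{j+1},\qquad \|M^-y^{(j)}\|\le(1+2J)a_{j+1}.$$

By (20), at every point of $\mathbb D$ one of $M^{(j)}$ and $M^-$ has modulus at least $1/2$. The corona theorem therefore gives $\|y^{(j)}\|=O(Ja_{j+1})$.

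Since $J=o(\sqrt n)$, comparison with (21) shows that $a_{j+1}\ge2a_j$. So the construction ends at a time $\bar t$ with $\|P_{\bar t}v\|\ge2^J$.

*Step 3: the LTI plant.* Let

$$M=\prod_jM^{(j)},\qquad N=\sum_jN^{(j)}\prod_{l\ne j}M^{(l)},\qquad F=\tfrac12[-N\ \ M].$$

Then $N(0)=0$ and $\deg F\le7Jt_k\le n$. If no stage was performed, this is the zero plant. Otherwise, given $z\in\overline{\mathbb D}$, choose $j$ so that $z$ is far from all the other stages. By (20),

$$\begin{pmatrix}M(z)\\N(z)\end{pmatrix}=\begin{pmatrix}M'&0\\N'&M'\end{pmatrix}G^{(j)}(z),\qquad |M'|=1-o(1),\quad |N'|=o(1),$$

uniformly in $z$. Hence $\frac14e^{-C_2\ell}\le|F|\le1$ on $\mathbb D$. By the corona theorem, $F\in\mathcal F(n,b)$ for all $b\le b(\varepsilon)$, where $b(\varepsilon)$ depends only on $\ell$.

*Step 4: the perturbation.* By (18),

$$Fv=\frac12\sum_j\Bigl(\prod_{l\ne j}M^{(l)}\Bigr)N^{(j)}\bigl(\pm a_jz^{s_j}-P_{s_j}u\bigr).$$

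Fix $1\le t\le\bar t$ and a stage $j$. Let $t'$ be the last time in the group of $\min(t,s_j)$. Strict causality of $N^{(j)}$ and (19) give

$$\|P_{t+1}N^{(j)}P_{s_j}u\|\le\|N^{(j)}P_{t'}u\|\le\theta\|P_{t'}v\|\le2\theta\|P_tv\|.$$

The term $a_jP_{t+1}N^{(j)}z^{s_j}$ vanishes unless $t\ge s_j$. In that case its norm is at most $\theta a_j\le\theta\|P_tv\|$. Summing over the stages,

$$\|P_{t+1}Fv\|\le\tfrac32J\theta\|P_tv\|\le r\|P_tv\|.$$

Also $(Fv)_0=0$. Apply Lance's theorem to $v$ and $-z^{-1}Fv$, and multiply the resulting operator by $z$. This gives a strictly causal linear $\Delta$ with $\|\Delta\|\le r$ and $(F+\Delta)v=0$ on $[0,\bar t)$.

By uniqueness of the solution of (2), $w=v-d$ is the closed-loop response on this interval. The gain of the controller is therefore at least $2^J-1\ge\exp(n^{\varepsilon/10})$. ∎

## 6 Conclusion

The gap margin, which measures robustness for a known plant, also governs the cost of not knowing the plant. For SISO plants with small margin $b$ and memory $n\ge1/b$, the optimal adaptive gain is $n^{\Theta(\log(1/b))}$. A polynomial upper bound holds for any fixed number of inputs. In the limit of small margins, the critical radius of time-varying coprime factor uncertainty for polynomial gain has exponent $-1/2$ in the memory.

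Some questions remain. We have not matched the constants in the exponent, or shown that the dependence on the number of inputs is sharp. Memory is not McMillan degree, since a plant of low degree with slow modes can have long memory. The optimal gain under a degree bound alone is therefore not determined here. Finally, the model update is a nonconvex feasibility problem, and we make no claim about its computational cost.
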